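# A Sharp Local Bound on Probabilistic Belief Change under Interactions of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan and Darwiche bound the change in the odds of every query by a global distance between two distributions. We strengthen their theorem using distances between single-variable conditional distributions. The new bound holds for arbitrary positive distributions over discrete variables, with no restriction on the order of the interactions, and it never exceeds theirs. We compare it with Dobrushin's comparison theorem and with tree bounds for pairwise networks. We then apply it to sensitivity analysis and to belief revision. In both applications it gives the exact worst case over all distributions of a given degree and interaction strength. In particular, we find the exact threshold below which the effect of remote evidence vanishes.

*Key words:* probabilistic reasoning, sensitivity analysis, belief revision, Hilbert metric, correlation decay

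## 1 Introduction

This paper bounds the change in a belief by quantities that are measured one variable at a time. Our starting point is the distance of Chan and Darwiche [4],

$$D(Pr,Pr')=\ln\max_x\frac{Pr'(x)}{Pr(x)}-\ln\min_x\frac{Pr'(x)}{Pr(x)},$$

which is also known as Hilbert's projective metric. Their main result [4, Theorem 2.2] states that the old and new odds of any events satisfy

$$e^{-D}\le \frac{O'(\alpha\mid\beta)}{O(\alpha\mid\beta)}\le e^{D},\qquad D=D(Pr,Pr'),\tag{1}$$

and that some events attain the bound. Those events specify entire worlds. For a query about one variable, (1) can be very weak. It grows with the number of parameters that change, and it ignores how far the query is from the change.

We replace the exponent $D$ by

$$k=c+4\operatorname{artanh}\Big(\tanh\frac{b-c}{4}\,\tanh\frac{D-c}{4}\Big)\le\min\{b,D\},$$

where $b$ and $c$ come from a system of local inequalities. The theoretical point is that each inequality omits the neighbor through which its variable is reached from the query. This saving is familiar for pairwise networks [11,16]. We show that it needs no factorization at all. If each variable has at most $\Delta$ neighbors and interactions have strength at most $\delta$, Dobrushin's condition $\Delta\tanh(\delta/4)<1$ for the decay of influence improves to $(\Delta-1)\tanh(\delta/4)\le 1$, which is optimal.

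There are two applications. The first is sensitivity analysis, where we let all local conditional distributions change at once. We find the largest possible effect on a query, which does not depend on the number of variables.

The second is belief revision. We find the largest possible effect of soft evidence of a given strength at a given distance from the query. This bound stays finite for hard evidence, where (1) says nothing.

The proofs are collected in Appendix A.

## 2 A local bound on belief change

Let $V$ be a finite set indexing variables $X_v$ with finite domains. Throughout, $Pr$ and $Pr'$ are strictly positive distributions over their instantiations. For $a,b\in[0,\infty]$, define

$$\tau(a)=\tanh(a/4),\qquad a\otimes b=4\operatorname{artanh}\big(\tau(a)\tau(b)\big).$$

Then $a\otimes0=0$, $a\otimes\infty=a$ and $a\otimes b\le\min\{a,b\}$.

**Definition 2.1** *A* formula *is a function of $z\in[0,\infty]^V$ built from the coordinates $z_w$ and finite nonnegative constants by sums, minima, and the operations $\varphi\mapsto\kappa\otimes\varphi$ with $0\le\kappa<\infty$.*

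*A* local bound *at $v$ is a finite-valued formula $R_v$, not involving $z_v$, such that*

$$D\big(Pr(X_v\mid y),Pr'(X_v\mid y')\big)\le R_v(z)$$

*for all instantiations $y,y'$ of the other variables, where $z_w=\infty$ if $y_w\ne y'_w$ and $z_w=0$ otherwise. We write $N(v)$ for the set of variables whose coordinates occur in $R_v$.*

Local bounds always exist. Define the *local distance* and the *interaction strength* by

$$d_v=\max_y D\big(Pr(X_v\mid y),Pr'(X_v\mid y)\big),\qquad \delta_{vw}=\max_{y,y'} D\big(Pr(X_v\mid y),Pr(X_v\mid y')\big),$$

where in the second maximum $y$ and $y'$ differ only at $w$. The strength is the largest log odds ratio between $X_v$ and $X_w$ given all other variables, so $\delta_{vw}=\delta_{wv}$. The pairs with $\delta_{vw}>0$ form the *interaction graph* of $Pr$. The triangle inequality for $D$ gives the *standard local bound*

$$R_v(z)=d_v+\sum_{w:\,\delta_{vw}>0}\delta_{vw}\otimes z_w.\tag{2}$$

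Although (2) has one term per neighbor, it does not assume that $Pr$ is a product of pairwise factors. It assumes no independence structure in $Pr'$.

Now fix local bounds and a query variable $u$. Divide the remaining variables into the observed set $E$ and two sets $B$ and $U$. The set $B$ may be chosen freely and may be empty. A good choice is the region where the change is concentrated.

**Definition 2.2** *A* path *is a sequence $\pi=(v_0,\dots,v_m)$ of distinct variables with $v_0=u$ and $v_i\in N(v_{i-1})\cap U$ for $i\ge1$. Let $z^\pi$ be $z$ with the coordinates on $\pi$ set to zero. A vector $z\in[0,\infty]^V$ is a* certificate *if*

$$z_v\ge R_v(z^\pi)\quad\text{for every }v\in U\text{ and every path }\pi\text{ ending at }v.\tag{3}$$

*Let $\Lambda_0$ be the infimum of $R_u(z)$ over all certificates. Let $\Lambda_1$ be the infimum over certificates that equal $\infty$ on $B$.*

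The vector $z\equiv\infty$ is a certificate, so $\Lambda_0\le\Lambda_1<\infty$. For an instantiation $e$ of $E$, write

$$D_{u\mid e}=D\big(Pr(X_u\mid e),Pr'(X_u\mid e)\big).$$

Our main result bounds this quantity.

**Theorem 2.1** *Let $D=D(Pr,Pr')$, $c=\min\{\Lambda_0,D\}$, $b=\Lambda_1$, and*

$$k=c+(b-c)\otimes(D-c).$$

*Then $D_{u\mid e}\le k$ for every $e$. Consequently, for all events $\alpha,\beta$ about $X_u$ for which the odds are finite and nonzero,*

$$e^{-k}\le\frac{O'(\alpha\mid\beta,e)}{O(\alpha\mid\beta,e)}\le e^{k}.$$

*Moreover $k\le\min\{\Lambda_1,D\}$, and $k<D$ whenever $\Lambda_0<D$.*

Two cases will be used below. If $B=\emptyset$, then $k=\min\{\Lambda_0,D\}$. If $Pr'/Pr$ depends only on $B\cup E$ and we use (2), then $\Lambda_0=0$ and $k=\Lambda_1\otimes D$.

A query about several variables is handled by merging them into one. Merging all variables recovers (1).

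Certificates can be found without listing paths. Start with $z=\infty$ on $U$, $z=0$ on $E\cup\{u\}$, and $z=0$ or $\infty$ on $B$. Repeatedly replace each $z_v$, $v\in U$, by the maximum over possible predecessors $p$ of $R_v(z)$ with $z_p$ set to zero. Here a possible predecessor is any $p\in U\cup\{u\}$ with $v\in N(p)$. This update is monotone, so the iterates decrease and each satisfies (3). The iteration can therefore be stopped at any time.

On a tree, no better bound can be drawn from the numbers in (2).

**Theorem 2.2** *Take any tree on $V$, any positive strengths on its edges, any local distances $d_v\ge0$, and $E=B=\emptyset$. Some pair of distributions with these parameters has $D\big(Pr(X_u),Pr'(X_u)\big)=\Lambda_0$.*

## 3 Comparisons with existing bounds

The closest earlier bounds are of two kinds. Those of the first kind hold for arbitrary distributions and count every neighbor. Those of the second kind save a neighbor and rely on a factorization.

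### 3.1 Dobrushin's comparison theorem

The total variation distance between two distributions at distance $a$ is at most $\tau(a)$; see [6]. Take $B=\emptyset$ and let $C_{vw}=\tau(\delta_{vw})$ for distinct $v,w\in U\cup\{u\}$, with $C_{vv}=0$. Expressed in our parameters, Dobrushin's theorem [8], [9, Chapter 8] gives

$$\big\|Pr(X_u\mid e)-Pr'(X_u\mid e)\big\|_{TV}\le\sum_{j\ge0}\big(C^j\tau(d)\big)_u.\tag{4}$$

The same matrix is used for arbitrary positive distributions in recent work on entropy factorization [18]. Theorem 2.1 implies (4) and turns it into a bound on odds.

**Theorem 3.1** *With the standard local bounds, $\tau(\Lambda_0)\le\sum_{j\ge0}(C^j\tau(d))_u$.*

The gap can be large. On a $\Delta$-regular graph with strengths $\delta$, the series diverges once $\Delta\tau(\delta)\ge1$. Our bound remains proportional to the local distances as long as $(\Delta-1)\tau(\delta)<1$. For $\Delta=4$, the admissible range grows from $\delta<2\ln(5/3)\approx1.02$ to $\delta<2\ln2\approx1.39$.

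This comparison is between bounds that use the same input. Dobrushin's theorem can also use exact total variation coefficients, and its block versions [15] use estimates for whole blocks. We do not claim to dominate bounds based on such additional information.

### 3.2 Tree bounds for pairwise networks

The operation $\otimes$ comes from Birkhoff's contraction theorem [3]. The same expression appears in bounds on the confounding of odds ratios [17]. Ihler, Fisher and Willsky [12] propagate it along trees to bound message errors.

For exact marginals on graphs with cycles, the main tool is Weitz's tree of self-avoiding walks [16]. Ihler [11] combines it with Birkhoff's contraction for multivalued pairwise networks. Li and Yang [13] obtain spatial mixing for pairwise networks from Birkhoff coefficients and the connective constant. Mooij and Kappen [14] allow larger factors, but they enclose the marginals of one distribution and do not compare two.

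Weitz's construction splits the query variable into one copy per neighbor. This uses the fact that its conditional log odds is a sum with one term per neighbor, which already fails for the factor $\exp(x_1x_2x_3)$. Our proof does not split variables. It sums them out one at a time in both distributions, in the manner of the four functions theorem of Ahlswede and Daykin [2]. Lemma A.2 controls a single step, and Lemma A.3 shows that the steps combine into a tree recursion.

Ding, Song and Sun [7] show that in a pairwise ferromagnetic Ising model, influence is largest when the common external field is zero; see also [1,10]. Their bound is exact on every graph for that class. Ours holds for all positive distributions. It is exact on trees and over all graphs of a given maximum degree, but it need not be exact on a particular graph with cycles.

## 4 Applications to sensitivity analysis

Chan and Darwiche [4, Theorem 4.1] compute $D$ when one row of one conditional probability table (CPT) changes. When all tables change, $D$ can be proportional to the number of variables. Local bounds, however, can still be read from the tables.

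Let $f$ be a family of a belief network, that is, a variable with its parents. For $v\in f$, fixing the other members of $f$ turns the old table of $f$ into a positive vector indexed by the values of $X_v$. Let $\kappa_{f,v}$ be the largest distance between two such vectors. The distance $D$ is unaffected by normalization.

**Theorem 4.1** *Let $Pr$ and $Pr'$ come from belief networks with the same graph and positive CPTs. Suppose that every row of the CPT of each $X_w$ moves by distance at most $\varepsilon_w$. Then*

$$R_v(z)=\varepsilon_v+2\sum_{w\text{ child of }v}\varepsilon_w+\sum_{f\ni v}\kappa_{f,v}\otimes\sum_{w\in f\setminus\{v\}}z_w$$

*is a local bound at $v$.*

A family contributes at most $\kappa_{f,v}$ to the last sum, however many members it has. Since formulas may contain minima, this local bound can be combined with (2).

We now determine the worst case exactly. In the rest of the paper, $\Delta\ge2$, $0<\delta<\infty$ and $t=\tau(\delta)$.

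**Theorem 4.2** *Let $d>0$, and let $z_*$ be the unique positive solution of*

$$z=d+(\Delta-1)(\delta\otimes z).$$

*Consider all pairs $Pr,Pr'$, over any variables, such that the interaction graph of $Pr$ has maximum degree at most $\Delta$, all $\delta_{vw}\le\delta$, and all $d_v\le d$. The supremum of $D_{u\mid e}$ over these pairs and all $u,e$ is exactly*

$$d+\Delta(\delta\otimes z_*).$$

*This value behaves as follows.*

- *If $(\Delta-1)t<1$, it is at most $\dfrac{1+t}{1-(\Delta-1)t}\,d$.*
- *If $(\Delta-1)t=1$, it has order $d^{1/3}$ as $d\to0$.*
- *If $(\Delta-1)t>1$, it stays bounded away from zero as $d\to0$.*

In a belief network, the interaction graph is contained in the moral graph. If every CPT row moves by at most $\varepsilon$ and every variable has at most $m$ children, Theorem 4.1 lets us take $d=(2m+1)\varepsilon$.

**Example 4.1** *Take 1200 variables with values $\pm1$ and arbitrary positive unary factors. Let each variable also lie in two factors of the form $\exp(x_ix_jx_l/4)$, with no two factors sharing more than one variable. Then $\Delta=4$ and $\delta=1$. Now change the ratio of the two entries of every unary factor by a factor $e^{.05}$, so that $d=.05$.*

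*Here $D=60$, so (1) is uninformative. Inequality (4) allows a probability to move by about $.61$. Theorem 4.2 gives $D_{u\mid e}\le.235$, so a belief of $.5$ stays between $.441$ and $.559$, whatever the evidence.*

Because $Pr'$ needs no structure, we can also bound the effect of one observation on a global statistic.

**Corollary 4.1** *Let $Pr$ be as in Theorem 4.2, with $(\Delta-1)t<1$. Let $H$ be any function of the variables that changes by at most 1 when one variable changes. For all values $x,x'$ of $X_u$ and all evidence $e$,*

$$\big|\mathbb E[H\mid x,e]-\mathbb E[H\mid x',e]\big|\le\frac{1+t}{1-(\Delta-1)t}.$$

*The constant cannot be lowered.*

By Kantorovich duality, this is the property called coupling independence [5], here with the optimal constant and for interactions of any order.

## 5 Applications to belief revision

Suppose that $Pr'$ is obtained by Jeffrey's rule or by Pearl's method of virtual evidence. Then $Pr'/Pr$ depends only on the variables that the evidence concerns, and $D(Pr,Pr')$ can be computed directly [4, Theorems 5.1 and 5.3]. We ask how much of this distance reaches a remote query. Define

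$$\omega_1=\delta,\qquad \omega_{r+1}=\delta\otimes\big((\Delta-1)\omega_r\big).$$

**Theorem 5.1** *Let $r\ge1$, and measure graph distance in the interaction graph of $Pr$. Suppose that:*

- *$Pr'/Pr$ depends only on variables at distance at least $r$ from $u$;*
- *each variable at distance less than $r$ has at most $\Delta$ neighbors, with strengths at most $\delta$.*

*Then, with $D=D(Pr,Pr')$, every evidence $e$ satisfies*

$$D_{u\mid e}\le(\Delta\omega_r)\otimes D.$$

*For every $\Delta,\delta,r$ and $D$, the right side is the exact supremum. Moreover $\omega_r\le\delta\big((\Delta-1)t\big)^{r-1}$, and $\omega_r\to0$ if and only if $(\Delta-1)t\le1$.*

The bound never exceeds $\Delta\omega_r$. By continuity, this value also bounds the effect of hard evidence.

**Example 5.1** *The candlelight evidence of [4, Example 5.1] has $D\approx2.93$. Suppose that evidence of this strength enters a network with $\Delta=4$ and $\delta=1$, five steps from the query. Then $\omega_5\approx.222$, and the log odds of the query move by at most $.55$. No evidence at that distance, on any number of variables, can move them by more than $.89$.*

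Letting $r$ grow gives a uniqueness criterion for infinite networks.

**Corollary 5.1** *Consider finite-valued variables on a countable graph of maximum degree $\Delta$. Prescribe for each variable a positive conditional distribution given all the others, depending only on its neighbors. Suppose that changing one neighbor moves this distribution by distance at most $\delta$. If*

$$(\Delta-1)\tanh(\delta/4)\le1,$$

*then at most one joint distribution has these conditionals.*

The condition is optimal. When it fails, the Ising model with coupling $\delta/4$ on the $\Delta$-regular tree has several Gibbs measures [9, Chapter 12].

## 6 Conclusion

We strengthened the odds bound of Chan and Darwiche by combining their global distance with local ones. The resulting theorem applies to all positive distributions and improves Dobrushin's estimate for the same parameters. For a given degree and strength, it determines the worst case both for simultaneous parameter changes and for remote evidence. In both problems, higher-order interactions and large domains can do no more harm than binary variables on a tree. We have not determined the worst case over all distributions on a fixed graph with cycles.

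## A Proofs

We use two elementary facts. Conditioning two distributions on the same event does not increase their distance. Marginalizing does not increase it either, because a ratio of sums lies between the smallest and largest ratios of the terms.

**Proof of Theorem 2.1** We need five lemmas. The first is Birkhoff's inequality [3], with a proof included for completeness.

**Lemma A.1** *If random variables satisfy $1\le f\le e^a$ and $1\le g\le e^b$, then $\mathbb E[fg]\le e^{a\otimes b}\,\mathbb E f\,\mathbb E g$.*

We may assume $a,b>0$. Put $F=e^{a/2}$, $G=e^{b/2}$, $p=\mathbb Ef$ and $q=\mathbb Eg$. Both $(F^2-f)(g-1)$ and $(f-1)(G^2-g)$ are nonnegative. Taking expectations gives

$$\operatorname{Cov}(f,g)\le\min\{(F^2-p)(q-1),\,(p-1)(G^2-q)\}.$$

Write $1/p=1-\lambda(1-F^{-2})$ and $1/q=1-\mu(1-G^{-2})$ with $\lambda,\mu\in[0,1]$. Then

$$\frac{\operatorname{Cov}(f,g)}{pq}\le(F^2-1)(G^2-1)\,m^2,\qquad m=\min\Big\{\frac{\sqrt{(1-\lambda)\mu}}{G},\frac{\sqrt{\lambda(1-\mu)}}{F}\Big\}.$$

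By the AM–GM inequality, $(F+G)m\le\sqrt{(1-\lambda)\mu}+\sqrt{\lambda(1-\mu)}\le1$. Hence

$$\frac{\mathbb E[fg]}{pq}\le1+\frac{(F^2-1)(G^2-1)}{(F+G)^2}=\Big(\frac{FG+1}{F+G}\Big)^2=e^{a\otimes b}.$$

The next lemma sums out one variable.

**Lemma A.2** *Let $P,P'$ be positive distributions of $(X,Y)$, and let $a,b,c$ be finite with $0\le c\le\min\{a,b\}$. Suppose that, for all $y,y'$,*

$$D(P,P')\le a,\qquad D\big(P(X\mid y),P'(X\mid y')\big)\le b,\qquad D\big(P(X\mid y),P'(X\mid y)\big)\le c.$$

*Then $D\big(P(X),P'(X)\big)\le c+(b-c)\otimes(a-c)$.*

Fix values $x_1,x_2$. Put $\nu(y)=P'(x_2,y)$ and

$$f(y)=\frac{P(x_2,y)}{\nu(y)},\qquad g(y)=\frac{P'(x_1,y)}{\nu(y)},\qquad h(y)=\frac{P(x_1,y)}{\nu(y)}.$$

Writing $\nu[f]=\sum_y\nu(y)f(y)$, we must bound

$$K=\frac{P(x_1)P'(x_2)}{P(x_2)P'(x_1)}=\frac{\nu[h]\,\nu[1]}{\nu[f]\,\nu[g]}.$$

The three hypotheses give, for all $y,y'$,

$$h(y)\le e^af(y')g(y),\qquad h(y)\le e^bf(y)g(y'),\qquad h(y)\le e^cf(y)g(y).$$

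Divide $f$ and $g$ by their minima, and $h$ by the product of these minima. This changes neither $K$ nor the three inequalities. With $M=e^{a-c}$ and $L=e^{b-c}$, we now have $f,g\ge1$ and

$$h\le e^c\min\{Mg,\,Lf,\,fg\}.$$

Define three more functions of $y$:

$$\rho=\max\{1,\min(f/M,\,g/L)\},\qquad \tilde f=\min(f/\rho,M),\qquad \tilde g=\min(g/\rho,L).$$

- Where $\rho>1$, we have $\tilde f=M$ and $\tilde g=L$, so $\rho\tilde f\tilde g=\min\{Lf,Mg\}$.
- Where $\rho=1$, we have $f\le M$ or $g\le L$, so $\rho\tilde f\tilde g$ is one of $fg$, $Lf$ and $Mg$.

In both cases $1\le\tilde f\le M$, $1\le\tilde g\le L$ and $h\le e^c\rho\tilde f\tilde g$.

The measure $\tilde\nu=\rho\nu$ satisfies $\tilde\nu[1]\ge\nu[1]$, $\tilde\nu[\tilde f]\le\nu[f]$ and $\tilde\nu[\tilde g]\le\nu[g]$. Applying Lemma A.1 to its normalization gives

$$K\le e^c\,\frac{\tilde\nu[\tilde f\tilde g]\,\tilde\nu[1]}{\tilde\nu[\tilde f]\,\tilde\nu[\tilde g]}\le e^{c+(a-c)\otimes(b-c)}.$$

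This proves Lemma A.2.

For finite $s\ge0$ and $0\le x\le x'\le\infty$, put

$$\Psi_s(x,x')=x+(x'-x)\otimes s,\qquad \Psi_s(\infty,\infty)=\infty.$$

This function is continuous and lies between $x$ and $x'$. Also $\Psi_s(0,\infty)=s$. We apply it to vectors coordinatewise.

**Lemma A.3** *Every formula $\varphi$ is continuous and nondecreasing, and for $z\le z'$ it satisfies*

$$\varphi\big(\Psi_s(z,z')\big)\ge\Psi_s\big(\varphi(z),\varphi(z')\big).$$

Continuity and monotonicity are preserved by each operation in Definition 2.1. By continuity we may assume that $z$ and $z'$ are finite. We use induction on the formula. For constants and coordinates there is equality. Put $\lambda=\tau(s)$.

*Sums.* It suffices to show $(a+a')\otimes s\le a\otimes s+a'\otimes s$. Apply $\tau$ and put $\xi=\tau(a)$, $\xi'=\tau(a')$. The claim becomes

$$\frac{\lambda(\xi+\xi')}{1+\xi\xi'}\le\frac{\lambda(\xi+\xi')}{1+\lambda^2\xi\xi'},$$

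which is true.

*Minima.* It suffices that $\Psi_s$ be nondecreasing in both arguments. This is clear for $x'$. For $x$, the inequality just proved gives $(a+a')\otimes s\le a\otimes s+a'$, which is what is needed.

*The operation $\kappa\otimes{}$.* By monotonicity it suffices to show

$$\kappa\otimes\Psi_s(x,x')\ge\Psi_s(\kappa\otimes x,\kappa\otimes x').\tag{A.1}$$

Put $\theta=\tau(\kappa)$ and $\sigma=\tau(x)$. The addition formula for $\tanh$ gives, for every $a\ge0$,

$$\tau\big(\kappa\otimes(x+a)-\kappa\otimes x\big)=Q(\tau(a)),\qquad Q(\xi)=\frac{\theta(1-\sigma^2)\,\xi}{1-\theta^2\sigma^2+\sigma(1-\theta^2)\xi}.$$

The denominator is positive and nondecreasing in $\xi$, so $Q(\lambda\xi)\ge\lambda Q(\xi)$. Subtract $\kappa\otimes x$ from both sides of (A.1) and apply $\tau$. The result is exactly this inequality with $\xi=\tau(x'-x)$. This proves Lemma A.3.

Fix an ordering of $V$. Write $z[w\leftarrow s]$ for $z$ with coordinate $w$ replaced by $s$. For $v\in V$ and $S\subseteq V\setminus\{v\}$, define $T_{v,S}$ by induction on $|S|$. If $N(v)\cap S=\emptyset$, let $T_{v,S}=R_v$. Otherwise let $w$ be the first element of $N(v)\cap S$, let $S'=S\setminus\{w\}$, and put

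$$T_{v,S}(z)=T_{v,S'}\big(z[w\leftarrow s]\big),\qquad s=T_{w,S'}\big(z[v\leftarrow0]\big).\tag{A.2}$$

Formulas are closed under substitution. By induction, $T_{v,S}$ is therefore a finite-valued formula that involves no coordinate in $S\cup\{v\}$.

**Lemma A.4** *Let $y,y'$ instantiate the variables outside $S\cup\{v\}$, and let $z$ equal $\infty$ wherever they differ. Then*

$$D\big(Pr(X_v\mid y),Pr'(X_v\mid y')\big)\le T_{v,S}(z).$$

We use induction on $|S|$, for all $v,y,y',z$ together.

Suppose first that $N(v)\cap S=\emptyset$. For all instantiations $\eta,\eta'$ of $S$ and all values $x_1,x_2$ of $X_v$, Definition 2.1 gives

$$Pr(x_1\mid y,\eta)\,Pr'(x_2\mid y',\eta')\le e^{R_v(z)}\,Pr(x_2\mid y,\eta)\,Pr'(x_1\mid y',\eta').$$

Multiplying by $Pr(\eta\mid y)Pr'(\eta'\mid y')$ and summing over $\eta,\eta'$ proves the claim.

Otherwise take $w,S',s$ as in (A.2). Let $P=Pr(X_v,X_w\mid y)$ and $P'=Pr'(X_v,X_w\mid y')$, and put

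$$c=T_{v,S'}(z[w\leftarrow0]),\qquad b=T_{v,S'}(z[w\leftarrow\infty])\ge c.$$

The induction hypothesis gives three bounds on the conditionals of $P$ and $P'$:

- those of $X_v$, given the same value of $X_w$, are within distance $c$;
- those of $X_v$, given any two values of $X_w$, are within distance $b$;
- those of $X_w$, given the same value of $X_v$, are within distance $s$.

By the first and third bounds, $\ln(P'/P)$ moves by at most $c$ when only $X_v$ changes, and by at most $s$ when only $X_w$ changes. Thus $D(P,P')\le c+s$. Lemma A.2 with $a=c+s$, followed by Lemma A.3, gives

$$D\big(P(X_v),P'(X_v)\big)\le\Psi_s(c,b)\le T_{v,S'}\big(z[w\leftarrow s]\big)=T_{v,S}(z).$$

This proves Lemma A.4.

**Lemma A.5** *Let $z$ be a certificate, let $\pi$ be a path ending at $v$, and let $S\subseteq U$ be disjoint from $\pi$. Then $T_{v,S}(z^\pi)\le R_v(z^\pi)$.*

We again use induction on $|S|$. There is equality if $N(v)\cap S=\emptyset$. Otherwise take $w,S',s$ as in (A.2), evaluated at $z^\pi$. Appending $w$ to $\pi$ gives a path $\pi'$. Coordinate $v$ of $z^\pi$ is already zero, and $T_{w,S'}$ does not involve coordinate $w$. The induction hypothesis and (3) therefore give

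$$s=T_{w,S'}(z^{\pi'})\le R_w(z^{\pi'})\le z_w=(z^\pi)_w.$$

By monotonicity and the induction hypothesis,

$$T_{v,S}(z^\pi)\le T_{v,S'}(z^\pi)\le R_v(z^\pi).$$

This proves Lemma A.5.

We can now prove the theorem, with $b$ and $c$ as in its statement. Lemma A.5 with $\pi=(u)$ and $S=U$ gives $T_{u,U}(z)\le R_u(z)$ for every certificate, since neither side involves $z_u$.

Let $P=Pr(X_u,X_B\mid e)$ and $P'=Pr'(X_u,X_B\mid e)$, so that $D(P,P')\le D$. By Lemma A.4, their conditionals of $X_u$ given any two values of $X_B$ are within distance $\Lambda_1=b$. Given the same value, they are within $\Lambda_0$ and also within $D$, hence within $c$. Lemma A.2 gives $D_{u\mid e}\le k$.

The odds bound is (1) applied to the two distributions of $X_u$ given $e$. The last assertions follow from $x\otimes x'\le\min\{x,x'\}$, which is strict when both arguments are positive and finite. □

**Proof of Theorem 2.2** Use values $\pm1$ and let

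$$Pr(x)\propto\exp\Big(\frac14\sum_{\{v,w\}}\delta_{vw}x_vx_w+\frac14\sum_vd_vx_v\Big),\qquad Pr'(x)=Pr(-x).$$

These distributions have the prescribed strengths and local distances. Root the tree at $u$ and define, from the leaves upward,

$$z_v=d_v+\sum_{w\text{ child of }v}\delta_{vw}\otimes z_w.$$

The only path to $v$ passes through its parent. So $z$ is a certificate, and $\Lambda_0\le R_u(z)=z_u$.

We have the identity

$$\ln\frac{\cosh((z+\delta)/4)}{\cosh((z-\delta)/4)}=\frac{\delta\otimes z}{2}.\tag{A.3}$$

Summing out children with (A.3) shows that $X_v$ has log odds $z_v/2$ in the model restricted to its own subtree. Thus $X_u$ has log odds $z_u/2$ under $Pr$ and $-z_u/2$ under $Pr'$. The distance between these marginals is $z_u\ge\Lambda_0$. Theorem 2.1 gives the reverse inequality. □

**Proof of Theorem 3.1** Let $m=\sum_jC^j\tau(d)$, allowing infinite entries and taking $0\cdot\infty=0$. Then $m=\tau(d)+Cm$. Define $z$ by $\tau(z_v)=\min\{1,m_v\}$ on $U\cup\{u\}$, and $z=0$ on $E$. Since $\tau$ is subadditive, every $v\in U\cup\{u\}$ satisfies

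$$\tau(R_v(z))\le\min\Big\{1,\ \tau(d_v)+\sum_wC_{vw}m_w\Big\}=\tau(z_v).$$

Hence $z$ is a certificate, and $\tau(\Lambda_0)\le\tau(R_u(z))\le m_u$. □

**Proof of Theorem 4.1** The conditional distribution of $X_v$ given all other variables is proportional to the product of the tables whose families contain $v$. The distance between two products of positive vectors is at most the sum of the distances between their factors.

First change the context from $y$ to $y'$, keeping the old tables. A family $f$ contributes at most $\kappa_{f,v}$ if the contexts differ on $f\setminus\{v\}$, and zero otherwise. This is the last sum in $R_v$.

Next replace the old tables by the new ones in context $y'$. The table of $v$ contributes at most $\varepsilon_v$. In a row of the table of a child $w$, the largest new-to-old ratio is at least 1 and the smallest is at most 1. All ratios in that table therefore lie in $[e^{-\varepsilon_w},e^{\varepsilon_w}]$, and it contributes at most $2\varepsilon_w$. The triangle inequality completes the proof. □

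**Proof of Theorem 4.2** The derivative of $z\mapsto\delta\otimes z$ is $t(1-\xi^2)/(1-t^2\xi^2)$, where $\xi=\tau(z)$. This function of $z$ is therefore increasing and strictly concave, with slope $t$ at zero. It is also bounded by $\delta$. It follows that

$$\Phi(z)=d+(\Delta-1)(\delta\otimes z)$$

has a unique positive fixed point $z_*$, and that the iterates $\Phi^r(0)$ increase to it.

Take $B=\emptyset$ and the standard local bounds. Since strengths are symmetric, a path ending at $v\ne u$ contains a neighbor of $v$. For the constant vector $z\equiv z_*$, this gives $R_v(z^\pi)\le\Phi(z_*)=z_*$. So $z$ is a certificate, and Theorem 2.1 gives

$$D_{u\mid e}\le R_u(z)\le d+\Delta(\delta\otimes z_*).$$

For the lower bound, apply the construction of Theorem 2.2 to the ball of radius $r$ in the $\Delta$-regular tree, with all strengths $\delta$ and all local distances $d$. The distance at the root is $d+\Delta(\delta\otimes\Phi^r(0))$, which tends to the upper bound.

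It remains to treat the three regimes.

- If $(\Delta-1)t<1$, then $\delta\otimes z\le tz$ gives $z_*\le d/(1-(\Delta-1)t)$. Substituting in $d+\Delta tz_*$ gives the stated bound.
- If $(\Delta-1)t=1$, then $z-(\Delta-1)(\delta\otimes z)$ is strictly increasing and equals $(1-t^2)z^3/48+O(z^5)$ near zero. Its value at $z_*$ is $d$. So $z_*$, and with it the supremum, has order $d^{1/3}$.
- If $(\Delta-1)t>1$, the fixed-point equation with $d=0$ has a positive solution, and $z_*$ is at least that solution. □

**Proof of Corollary 4.1** Take $Pr'\propto Pr\cdot\exp(\varepsilon H)$ with $\varepsilon>0$. Then all $d_v\le\varepsilon$. The log odds of $x$ against $x'$ given $e$ change by

$$\ln\mathbb E[\exp(\varepsilon H)\mid x,e]-\ln\mathbb E[\exp(\varepsilon H)\mid x',e].$$

Apply Theorem 4.2, divide by $\varepsilon$, and let $\varepsilon\to0$.

For sharpness, take the tree models of the previous proof with $d=0$, and let $H$ count the variables equal to $+1$. A variable at depth $j$ contributes $t^j$ to the difference of conditional expectations. As the radius grows, the total tends to

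$$1+\frac{\Delta t}{1-(\Delta-1)t}=\frac{1+t}{1-(\Delta-1)t}.\qquad\square$$

**Proof of Theorem 5.1** Since $\omega_2\le\delta=\omega_1$ and the recursion is monotone, the sequence $\omega_r$ is nonincreasing.

Let $B$ be the set of unobserved variables at distance at least $r$ from $u$, and use the standard local bounds. All variables at distance less than $r$ have $d_v=0$. So the zero vector is a certificate and $\Lambda_0=0$.

Now put $z_u=0$, and for $v$ at distance $j\ge1$ put

$$z_v=\begin{cases}(\Delta-1)\,\omega_{r-j}&\text{if } j<r,\\ \infty&\text{if } j\ge r.\end{cases}$$

Then $\delta\otimes z_v=\omega_{r-j+1}$ for $1\le j\le r$. If $v$ is at distance $j<r$, its neighbors are at distance at most $j+1$. Each of them contributes at most $\omega_{r-j}$ to $R_v(z)$. For $v\ne u$, any path to $v$ removes at least one of these contributions. Hence $z$ is a certificate and $\Lambda_1\le R_u(z)\le\Delta\omega_r$. Theorem 2.1 gives the upper bound.

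For sharpness, take the ball of radius $r$ in the $\Delta$-regular tree, with values $\pm1$. In both distributions, let the interior variables given the leaves have law proportional to $\exp\big(\frac\delta4\sum x_vx_w\big)$, the sum being over the edges. Under $Pr$, give the leaf instantiations weights $e^{D/4}$ for all $+1$, $e^{-D/4}$ for all $-1$, and $\varepsilon$ for each of the others. Under $Pr'$, exchange the first two weights.

Then $D(Pr,Pr')=D$, and $Pr'/Pr$ depends only on the leaves. The interaction graph of $Pr$ is the tree, possibly with extra edges among the leaves. So the hypotheses hold.

Given that all leaves equal $\pm1$, identity (A.3) shows that the root has log odds $\pm\Delta\omega_r/2$. Let $\varepsilon\to0$ and use (A.3) once more. The log odds of the root tend to $\frac12\big((\Delta\omega_r)\otimes D\big)$ under $Pr$, and to its negative under $Pr'$. The distance therefore tends to the upper bound.

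Finally, the map $\omega\mapsto\delta\otimes((\Delta-1)\omega)$ fixes zero, is strictly concave, and has slope $(\Delta-1)t$ there. This gives the geometric bound. It also shows that a positive fixed point exists exactly when $(\Delta-1)t>1$. The sequence $\omega_r$ decreases to the largest fixed point, which proves the last claim. □

**Proof of Corollary 5.1** Take two joint distributions with the prescribed conditionals, and a finite set $A$ of variables. Let $V$ be the set of variables within distance $r$ of $A$, and let $Pr,Pr'$ be the two marginals on $V$. They are positive because the prescribed conditionals are positive.

A variable at distance less than $r$ from $A$ has all its neighbors in $V$. Its conditional under both $Pr$ and $Pr'$ is therefore the prescribed one. In particular, $Pr'/Pr$ does not depend on it, and its neighbors in the interaction graph of $Pr$ are among its original neighbors.

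Theorem 5.1 thus applies to each $u\in A$, with evidence on $A\setminus\{u\}$. It shows that $\ln\big(Pr'(x_A)/Pr(x_A)\big)$ moves by at most $\Delta\omega_r$ when one coordinate changes. Hence

$$D\big(Pr(X_A),Pr'(X_A)\big)\le|A|\,\Delta\omega_r.$$

The left side does not depend on $r$, and the right side tends to zero. The two joint distributions agree on every finite set, so they are equal. □
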